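# The Cost of Merging Partial DC Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of several blocks of variables is partially DC if it is a difference of convex functions in each block separately. We ask at what cost these decompositions can be merged into one difference $g-h$ of partially convex functions. Suppose that every section of $f$ on the unit cube is a difference of two convex 1-Lipschitz functions, and allow a uniform error $\eta$. For $k\ge2$ scalar variables, we prove that the least Lipschitz constant of $g$ and $h$ has the worst-case order
$$\eta^{-(1-3^{1-k})}\qquad(\eta\to0).$$
The sharp exponents are thus $2/3,\ 8/9,\ 26/27,\dots$ For two blocks of arbitrary dimensions we do not determine the exact order, but we place it between two powers of $1/\eta$. Their exponents lie in $[2/3,1)$ and tend to $1$ when both dimensions grow. With jointly convex components the order is $1/\eta$. As an application, we obtain a $C^1$ function with jointly continuous sectional decompositions which is not a difference of partially convex functions on any open box.

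Keywords: partially DC function, separately convex function, DC decomposition, Aleksandrov inequality

Mathematics Subject Classification. 26B25, 90C26, 41A29, 35J96

## 1 Introduction

A DC algorithm works with a decomposition of its objective, and for block methods there are two kinds of decomposition. Le Thi, Huynh and Pham Dinh [9] (see also [10]) treat both. Their partial DC programs have an objective
$$f(x,y)=g(x,y)-h(x,y),\qquad (x,y)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$
where $g$ and $h$ are *partially convex*, that is, convex in $x$ and convex in $y$. Their generalized partial DC programs only require one decomposition for each section:
$$f(x,y)=g_y(x)-h_y(x)=g_x(y)-h_x(y). \tag{2}$$
They give a separate algorithm for each form.

In this paper we study the passage from (2) to (1). Some uniformity in (2) is needed. The function $xy/(x^2+y^2)$, set to zero at the origin, has smooth sections but is discontinuous, whereas finite partially convex functions are locally Lipschitz. We therefore assume that all sectional components are 1-Lipschitz on the unit cube, and we ask how large $g$ and $h$ must be for (1) to hold up to an error $\eta$. Let $K(\eta)$ denote the Lipschitz constant needed in the worst case.

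Several separations between these classes are known. Conti, Faraco and Maggi [3] constructed a separately convex function whose gradient is not of bounded variation, so (1) does not make $f$ a DC function. Veselý and Zajíček [12] found a non-DC function which is DC along all convex curves. Kurka and Pokorný [8] studied Tartar's question [11] on the diagonal traces of separately convex functions. The closest work is that of Fatemi, Maskan, Yurtsever and Sra [5], who develop (2) for any number of blocks. They record that (2) is more general than (1), referring to [10], and they count the atoms needed in DC and blockwise DC decompositions of monomials. We know of no earlier estimate of $K(\eta)$ beyond the bound $O(1/\eta)$, which mollification gives for every Lipschitz function.

Our main result, Theorem 3.1, is that for $k\ge 2$ scalar blocks
$$K(\eta)\asymp\eta^{-(1-3^{1-k})}\qquad(\eta\to0),$$
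with no logarithmic factor. For two blocks of dimensions $n$ and $m$, Theorem 4.1 gives
$$\eta^{-(1-\frac1{3\nu})}\lesssim K(\eta)\lesssim\eta^{-(1-c)},$$
where $\nu$ is the largest power of two not exceeding $\min\{n,m\}$ and $c=c(n,m)>0$. So merging always costs a power of $1/\eta$ in the worst case, and it is always cheaper by a power than a jointly convex decomposition.

The upper bounds are existence results obtained by separation. They rest on the dual form of the Aleksandrov inequality, a classical tool for adjoint elliptic equations (see [4], and [7] for recent developments). The lower bounds use successive splittings along coordinate directions, as in the bi-martingales of Aumann and Hart [1] and the laminates of [3]. The new ingredient on both sides is a hierarchy of scales $\ell,\ell^3,\ell^9,\dots$, with one further variable entering at each scale.

Section 2 contains the definitions and two preliminary lemmas. Scalar blocks are treated in Section 3 and vector blocks in Section 4. Section 5 applies the results to exact decompositions and compares them with ordinary DC decompositions.

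## 2 Preliminaries

### 2.1 Partially convex and partially DC functions

Let $\mathbb R^D=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$ with $k\ge2$. A *section* of a function or a set is obtained by fixing all blocks but one. A function is *partially convex* if its sections are convex. It is then convex in every single coordinate. We write $a\lesssim b$ for $a\le Cb$ with $C$ depending only on the dimensions, and $a\asymp b$ if also $b\lesssim a$.

**Definition 2.1** *Let $\mathcal S$ be the set of functions $f:[0,1]^D\to\mathbb R$ each of whose sections is a difference of two convex 1-Lipschitz functions. For $\eta>0$, let $K(f,\eta)$ be the infimum of the numbers $M$ for which there are partially convex $M$-Lipschitz functions $g,h$ on $[0,1]^D$ with $|f-(g-h)|\le\eta$. Set $K(\eta)=\sup_{f\in\mathcal S}K(f,\eta)$.*

Given $f\in\mathcal S$, extend it by reflections to a 2-periodic function on $\mathbb R^D$. Let $N\ge2$ be a power of two and put $F(z)=\frac N2f(2z/N)$. Fix a smooth probability density $\rho$ supported in the unit ball, and set
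$$\Phi=F*\rho*\rho,\qquad V_e=|\partial_e^2(F*\rho)|,$$
where $e$ is a unit vector lying in one block. These functions are $N$-periodic in each coordinate. Since $F$ is Lipschitz with a constant $\lesssim1$,
$$|\Phi-F|+|\nabla\Phi|+\|\nabla^2\Phi\|\lesssim1. \tag{3}$$
Let $I$ be a segment parallel to $e$ of length at most $N$. The reflecting hyperplanes cut $I$ into $O(1)$ pieces, and on each piece the derivative of $F$ along $I$ has variation at most $4$. Averaging over translates of $I$, we obtain
$$\int_IV_e\lesssim1,\qquad|\partial_e^2\Phi|\le V_e*\rho. \tag{4}$$

### 2.2 The Monge–Ampère equation and the Aleksandrov inequality

We use the following classical fact. Let $B\subset\mathbb R^d$ be a closed ball of radius $L$ and let $\varphi\in C^\infty(B)$ be positive. There is a convex $v\in C^\infty(B)$ vanishing on $\partial B$ such that
$$\det\nabla^2v=\varphi,\qquad\sup|v|\lesssim L\Big(\int_B\varphi\Big)^{1/d}. \tag{5}$$
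Existence is proved in [2], and the estimate is Aleksandrov's inequality [6, Lemma 9.2]. Both are elementary for $d=1$.

The next lemma is a local, multiplicative version of the dual Aleksandrov inequality. For a box $Q\subset\mathbb R^d$, let $Q^*$ be its concentric dilate by the factor $2d$.

**Lemma 2.1** *Let $Q\subset\mathbb R^d$ be a cube of side $L$, let $\Psi_1,\dots,\Psi_d\ge0$ be smooth on $Q^*$, and put $\sigma=\sum_i\partial_i^2\Psi_i$. Suppose that positive numbers $m_i,S$ satisfy*
$$\int_{Q^*}\Psi_i\le m_i\le L^2S,\qquad\int_{Q^*}|\sigma|\le S.$$
*Then, for every bounded measurable $\varphi\ge0$,*
$$\int_Q\Big(\varphi\prod_i\Psi_i\Big)^{1/d}\lesssim\Big(\int_Q\varphi\Big)^{1/d}\Big(\prod_im_i\Big)^{1/(2d)}S^{1/2}.$$

*Proof.* First let $L=1$, and let $B\subset Q^*$ be the concentric ball of radius $d$. Approximate $\varphi1_Q$ in $L^1(B)$ by a smooth positive function, and take $v$ from (5). Let $\chi\ge0$ be a smooth cutoff, equal to $1$ on $Q$ and supported inside $B$. By convexity, $|\nabla v|\lesssim\sup|v|$ on the support of $\chi$. Testing $\sigma$ against $\chi v$ gives
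$$\int\chi\sum_i\Psi_i\,\partial_i^2v\lesssim\sup|v|\int_{Q^*}\Big(|\sigma|+\sum_i\Psi_i\Big).$$
The arithmetic-geometric mean inequality and Hadamard's inequality give $\sum_i\Psi_i\partial_i^2v\ge(\det\nabla^2v\prod_i\Psi_i)^{1/d}$. We pass to the limit in the approximation and rescale each coordinate. For a box $P$ with sides $\ell_i$, the result is
$$\int_P\Big(\varphi\prod_i\Psi_i\Big)^{1/d}\lesssim\Big(|P|\int_P\varphi\Big)^{1/d}\int_{P^*}\Big(|\sigma|+\sum_i\frac{\Psi_i}{\ell_i^2}\Big). \tag{6}$$
For general $L$, the assumption $m_i\le L^2S$ allows us to tile $Q$ by equal boxes $P$ with $\ell_i\asymp(m_i/S)^{1/2}$. The boxes $P^*$ lie in $Q^*$ and have bounded overlap. Summing (6) gives the bound $(\prod_i\ell_i\int_Q\varphi)^{1/d}S$, as required. □

### 2.3 A dual criterion

Write $\mathcal Hu$ for the block diagonal part of $\nabla^2u$. We call a smooth $N$-periodic field $A$ of block diagonal positive definite matrices *admissible* if $\sum_{i,j}\partial_i\partial_jA_{ij}=0$. For such a field, put
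$$r_A(z)=\max\{\langle\mathcal H\Phi(z),B\rangle:\ 0\preceq B\preceq A(z)\}.$$
Integrals of periodic functions with no indicated domain are taken over one period cube.

**Lemma 2.2** *Let $\kappa>0$. If $\int r_A\le\kappa\int\operatorname{tr}A$ for every admissible $A$, then $K(f,C/N)\lesssim1+\kappa N$, where $C$ depends only on the dimensions.*

*Proof.* We claim that for some smooth periodic $u$, both fields
$$\mathcal Hu+2\kappa I-\mathcal H\Phi,\qquad\mathcal Hu+2\kappa I$$
are positive definite everywhere. Otherwise we can separate the affine space of these pairs from the open cone of pairs of continuous positive definite block diagonal fields. This gives positive semidefinite block diagonal matrix measures $A_1,A_2$, not both zero, with
$$\int\langle\mathcal Hu,A_1+A_2\rangle=0\ \text{ for all }u,\qquad\int\langle\mathcal H\Phi,A_1\rangle\ge2\kappa\int\operatorname{tr}(A_1+A_2).$$
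Mollify both measures at a small scale and add a small multiple of $I$ to $A_2$. Their sum becomes an admissible field that violates the hypothesis. This proves the claim.

The functions $G=u+\kappa|z|^2$ and $G-\Phi$ are partially convex. Since $u$ is periodic and $\partial_i^2u\ge-2\kappa$, we have $|\partial_iu|\le2\kappa N$. Restrict both functions to $[0,N/2]^D$, undo the scaling, and use (3). □

## 3 Partial DC decompositions with scalar blocks

The goal of this section is the case $D=k$. Lemmas 3.2 and 3.3 are stated for arbitrary blocks, because Section 4 uses them again.

### 3.1 The upper estimate

Let $p_L(t)=L/(\pi(L^2+t^2))$ be the Poisson kernel. For $J\subset\{1,\dots,k\}$ and $L\ge1$, put
$$w_{J,L}(z)=\prod_{i\in J}p_L(z_i)\prod_{i\notin J}p_1(z_i),\qquad w=w_{\emptyset,1}.$$

**Lemma 3.1** *Let $\psi_1,\dots,\psi_k$ be smooth, positive and $N$-periodic on $\mathbb R^k$, with $\sum_i\partial_i^2\psi_i=0$. Let $V\ge0$ be bounded, measurable and $N$-periodic, with $\int_0^NV\,dz_1\le1$ on every line parallel to $e_1$. Then*
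$$\int V\,(\psi_1*w)\lesssim N^{-3^{1-k}}\int\sum_i\psi_i.$$

*Proof.* Put $a_i^{J,L}=\psi_i*w_{J,L}$ and $T^{J,L}=\sum_ia_i^{J,L}$. For $L\in\{1,2,4,\dots,N\}$, the *$(J,L)$-cells* are the boxes of the standard tiling with side $L$ in the directions of $J$ and side $1$ in the others. The formula for $p_L$, together with $p_L*p_{L'}=p_{L+L'}\le2p_{L'}$ for $L\le L'$, gives three facts.

- (F1) The function $a_i^{J,L}$ varies by a bounded factor on a $(J,L)$-cell, and it changes by a bounded factor when $L$ is doubled.
- (F2) We have $|\partial_i^2a_i^{J,L}|\lesssim a_i^{J,L}$.
- (F3) Let $J\subset J'$ and $L\le L'$, and let $z'$ be the center of a $(J',L')$-cell. The mean of $a_i^{J,L}$ over a bounded dilate of that cell is $\lesssim a_i^{J',L'}(z')$. The same holds on each slice of the dilate parallel to the directions of $J'$.

*Step 1. Types.* To each point $z$ we attach sets $J_j$ with $|J_j|=j$ and scales $L_j$. Start with $J_0=\emptyset$, $L_0=1$ and $J_1=\{1\}$. Let $L_j$ be the least power of two $L\in[L_{j-1},N]$ such that either $L=N$ or
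$$a_i^{J_j,L}(z)\ge L^{-2}\,T^{J_j,L}(z)\quad\text{for some }i\notin J_j.$$
If $L_j=N$, stop and put $q=j$. Otherwise form $J_{j+1}$ by adding the least such $i$ to $J_j$. The process stops with $q\le k$. We call $(J_j,L_j)_{j\le q}$ the *type* of $z$.

Fix a type, and replace $V$ by its restriction to the points of that type. We sum over the types in Step 4.

Call the $(J_j,L_j)$-cells *cells of level $j$*. For such a cell $Q$ with $j\ge1$, let $a_i(Q)$ and $T(Q)$ be the values of $a_i^{J_j,L_j}$ and $T^{J_j,L_j}$ at its center. Set
$$\omega(Q)=L_j\operatorname{avg}_QV,\qquad\Pi(Q)=\prod_{i\in J_j}\frac{a_i(Q)}{T(Q)},\qquad\xi(Q)=\omega(Q)\Pi(Q).$$
All three numbers lie in $[0,1]$; for $\omega$ this is the hypothesis on $V$. If $\omega(Q)>0$, then $Q$ contains a point of the chosen type, and (F1) gives
$$a_i(Q)\gtrsim L_j^{-2}T(Q)\quad\text{if }j<q\text{ and }i\in J_{j+1}\setminus J_j, \tag{7}$$
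$$\sum_{i\notin J_j}a_i(Q)\lesssim L_j^{-2}T(Q)\quad\text{if }L_j>L_{j-1}. \tag{8}$$
Inequality (8) holds because the process did not select $L_j/2$. For $\theta>0$, define
$$M_j(\theta)=\sum_{Q\text{ of level }j}|Q|\,T(Q)\,\xi(Q)^\theta,$$
where the sum runs over one period cube. This quantity is nonincreasing in $\theta$, and it is $\lesssim\int\sum_i\psi_i$.

*Step 2. An estimate on one cell.* Let $Q'$ be a cell of level $j$ with $\omega(Q')>0$. Write $T',\omega',\Pi',\xi'$ for its quantities, and put $\Psi_i=a_i^{J_{j-1},L_{j-1}}$.

Suppose that $L_j>L_{j-1}$. Since $\sum_i\partial_i^2\Psi_i=0$, fact (F2) gives
$$\Big|\sum_{i\in J_j}\partial_i^2\Psi_i\Big|\lesssim\sum_{i\notin J_j}\Psi_i.$$
By (F3) and (8), Lemma 2.1 applies on each slice of $Q'$ parallel to $J_j$, with $d=j$, $m_i=CL_j^{\,j}a_i(Q')$ and $S=CL_j^{\,j-2}T'$. Averaging over the slices and using Jensen's inequality, we get
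$$\operatorname{avg}_{Q'}\Big(\varphi\prod_{i\in J_j}\Psi_i\Big)^{1/j}\lesssim T'\big(\Pi'^{\,1/2}\operatorname{avg}_{Q'}\varphi\big)^{1/j} \tag{9}$$
for all bounded $\varphi\ge0$.

For $j=1$ and $\varphi=V$, this yields $\operatorname{avg}_{Q'}V(\psi_1*w)\lesssim T'\xi'^{\,1/2}/L_1$. If $L_1=1$, the same bound follows from (F1), since then $\psi_1*w\asymp T'\Pi'$ on $Q'$. Hence
$$\int V\,(\psi_1*w)\lesssim L_1^{-1}M_1(1/2). \tag{10}$$

*Step 3. Passing to the next level.* We show that, for $2\le j\le q$ and $0<\theta\le1/j$,
$$M_{j-1}(\theta)\lesssim\big(L_{j-1}^3/L_j\big)^\theta M_j(\theta/2). \tag{11}$$
Cells of level $j$ with $\omega=0$ contribute nothing to either side, so take $Q'$ as in Step 2. Write $L=L_{j-1}$ and $L'=L_j$. Regard the quantities $T,\omega,\xi$ of the cells of level $j-1$ as step functions on $Q'$. By (F1), (F3) and (7),
$$\operatorname{avg}_{Q'}T\lesssim T',\qquad T\xi^{1/j}\lesssim\Big(L^2\omega\prod_{i\in J_j}\Psi_i\Big)^{1/j}. \tag{12}$$

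*Case 1: $L'>L$.* Apply (9) with $\varphi=\omega$, whose mean is $(L/L')\omega'$. This gives
$$\operatorname{avg}_{Q'}T\xi^{1/j}\lesssim T'\big(L^3\xi'^{\,1/2}/L'\big)^{1/j}.$$
Hölder's inequality and the first part of (12) then give
$$\operatorname{avg}_{Q'}T\xi^\theta\lesssim T'(L^3/L')^\theta\xi'^{\,\theta/2}. \tag{13}$$

*Case 2: $L'=L$.* Now $Q'$ consists of $L$ cells of level $j-1$, so $\omega\le L\omega'$. From (12), Hölder's inequality and (F3), we get $\operatorname{avg}_{Q'}T\xi^{1/j}\lesssim T'(L^3\xi')^{1/j}$. Interpolating as before,
$$\operatorname{avg}_{Q'}T\xi^\theta\le\operatorname{avg}_{Q'}T\xi^{\theta/2}\lesssim T'L^{3\theta/2}\xi'^{\,\theta/2}.$$
This again implies (13), because $L^3/L'=L^2$.

Summing (13) over $Q'$ proves (11).

*Step 4. Summation.* For $2\le j\le q$, put
$$b_j=\log_2(L_j/L_{j-1}^3)\in\mathbb Z,\qquad\theta_j=3^{1-j}\Big(1+\frac{\operatorname{sgn}b_j}5\Big).$$
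Then $\theta_j\le1/j$ and $\theta_{j+1}\le\theta_j/2$. So (10) and (11) can be chained, and
$$\int V\,(\psi_1*w)\lesssim L_1^{-1}\,2^{-\sum_j\theta_jb_j}\int\sum_i\psi_i.$$
The sum $\sum_{j=2}^q3^{1-j}b_j$ telescopes to $3^{1-q}\log_2N-\log_2L_1$. Therefore
$$L_1^{-1}\,2^{-\sum_j\theta_jb_j}=N^{-3^{1-q}}\prod_{j=2}^q2^{-3^{1-j}|b_j|/5}.$$
A type is determined by $q$, the sets $J_j$ and the integers $b_j$. The last product is summable over these integers, and $q\le k$. Summing over all types completes the proof. □

### 3.2 The lower estimate

Put $R=D+2$. For $d\le D$ and $p\in\mathbb Z^d$, let $Q(p,\ell)=\{z\in\mathbb Z^d:|z-p|_\infty\le R\ell\}$. Write $\Delta_iU(z)=U(z+e_i)+U(z-e_i)-2U(z)$.

**Definition 3.1** *A function $U$ on $Q(p,\ell)$ is adapted to a set $E\subset\mathbb Z^d$ if all $\Delta_iU$ are nonnegative wherever they are defined, and $\Delta_1U(z)\ge1$ for all $z\in E$ with $|z-p|_\infty<R\ell$. The set $E$ is $(\ell,c)$-rigid if $\max U-U(p)\ge c\ell^2$ for every $p$ and every adapted $U$.*

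Rigidity is invariant under translations. For an integer $\lambda\ge1$, the set $\lambda\mathbb Z$ is $(\lambda,1/\lambda)$-rigid, because
$$U(p+R\lambda)+U(p-R\lambda)-2U(p)=\sum_{|z-p|<R\lambda}(R\lambda-|z-p|)\,\Delta_1U(z)\ge2\lambda. \tag{14}$$

The next lemma preserves rigidity while discarding most of each copy of $E$. The new variables record which part is kept.

**Lemma 3.2** *Let $E\subset\mathbb Z^d$ be $(\ell,c)$-rigid, where $\ell>R$ is an integer. Let $d+d'\le D$, let $I_1,\dots,I_{d'}$ be disjoint nonempty subsets of $\{1,\dots,d\}$, and put $S_s(z)=\sum_{i\in I_s}z_i$. For any map $t:\mathbb Z^{d'}\to\mathbb Z^d$, define*
$$W=\{(z,y)\in\mathbb Z^d\times\mathbb Z^{d'}:\ \operatorname{dist}(S_s(z)-\ell y_s,\ \ell^3\mathbb Z)\le DR\ell\ \text{ for all }s\},$$
$$E'=\{(z,y)\in W:\ z-t(y)\in E\}.$$
*Then $E'$ is $(\ell',c/C)$-rigid for every integer $\ell'\ge\ell^2$, where $C$ depends only on $D$.*

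*Proof.* Let $\Lambda$ be the set of $(z,y)$ with $S_s(z)\equiv\ell y_s\pmod{\ell^3}$ for all $s$. We round any lattice point $a=(z,y)$ to a random point $\hat a\in\Lambda$ by two mean-zero moves for each $s$.

1. Move one coordinate in $I_s$ to one of the two nearest positions, on either side, at which $S_s\in\ell\mathbb Z$.
2. Move $y_s$ to one of the two nearest integers, on either side, congruent to $S_s/\ell$ modulo $\ell^2$.

No move is made when the required congruence already holds. The $z$-coordinates move by at most $\ell$ and the $y$-coordinates by at most $\ell^2$. If $U$ is convex in each coordinate on this range, then $U(a)\le\mathbb EU(\hat a)$.

Suppose that $a\in W$. In the second move, one of the two targets is then at a distance $\delta\le DR+1$, so this move has variance $\delta(\ell^2-\delta)\lesssim\ell^2$. Consequently
$$\mathbb E|\hat a-a|^2\lesssim\ell^2\qquad(a\in W). \tag{15}$$

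Now let $U$ be adapted to $E'$ on $Q(o,\ell')$, and take any $\varepsilon>(\max U-U(o))/\ell'^2$. Let $p=(z_0,y_0)$ maximize $U-\varepsilon|\cdot-o|^2$ on $\Lambda\cap Q(o,\ell')$. Rounding $o$ produces a point of $\Lambda$ within distance $\sqrt D\,\ell'$ of $o$ at which $U\ge U(o)$. Comparison with this point gives $|p-o|^2\le(D+1)\ell'^2$. Thus all points within sup-distance $\ell'$ of $p$ lie strictly inside $Q(o,\ell')$.

Put $\tilde U=U-2\varepsilon\langle p-o,\cdot-p\rangle$. By the choice of $p$,
$$\tilde U(a)\le\tilde U(p)+\varepsilon|a-p|^2\qquad(a\in\Lambda\cap Q(o,\ell')).$$
For $z\in Q(z_0,\ell)$, the point $(z,y_0)$ belongs to $W$. Its rounding stays within sup-distance $\max\{(R+1)\ell,\ell^2\}\le\ell'$ of $p$. Hence (15) gives
$$\tilde U(z,y_0)\le\tilde U(z_0,y_0)+C\varepsilon\ell^2.$$
But $\tilde U(\cdot,y_0)$ is adapted to $E+t(y_0)$ on $Q(z_0,\ell)$. Rigidity therefore yields $c\le C\varepsilon$. □

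We say that $E$ is *$\ell$-sparse* if each of its sections has $O(1)$ points in every cube of side $\ell$. The implied constant may depend only on the dimensions.

**Lemma 3.3** *Let $N\ge1$ be an integer. Let $E\subset\mathbb Z^D$ be $N$-sparse and $(N,c)$-rigid, and suppose that no two of its points differ by $e_1$. There are a smooth $f\in\mathcal S$, compactly supported in $(0,1)^D$, and a number $\eta\asymp1/N$ with the following property: if $g,h$ are partially convex and $|f-(g-h)|\le\eta$, then $\sup g-\inf g\gtrsim cN$.*

*Proof.* Fix a smooth function $\beta$ supported in the ball of radius $1/2$, with $\beta(0)=1$. Let $z^*$ be the center of the unit cube, and put
$$F=-\sum_{a\in E,\ |a|_\infty<RN}\beta(\cdot-a),\qquad f(z)=\frac{\delta}{2RN}\,F\big(2RN(z-z^*)\big).$$
Each section of $F$ involves $O(1)$ bumps. A section of a bump centered at $x_0$ becomes convex when $C\sqrt{1+|x-x_0|^2}$ is added to it. Thus $f\in\mathcal S$ for a suitable constant $\delta\asymp1$.

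Take $\eta=\delta/(8RN)$, and put $U(a)=\frac{2RN}\delta\,g\big(z^*+\frac a{2RN}\big)$ on $Q(0,N)$. At the points of $E$ strictly inside this cube, $\Delta_1F=2$. The rescaled error is at most $1/4$, and $h$ is convex in the first coordinate, so $\Delta_1U\ge1$ at these points. Hence $U$ is adapted to $E$, and $\max U-U(0)\ge cN^2$. □

**Theorem 3.1** *Suppose that there are $k\ge2$ blocks, all of dimension one. Then, for all sufficiently small $\eta>0$,*
$$K(\eta)\asymp\eta^{-(1-3^{1-k})}.$$

*Proof.* *Upper bound.* An admissible field has the form $A=\operatorname{diag}(\psi_1,\dots,\psi_k)$. By (4) and $\rho\lesssim w$,
$$\int r_A\le\sum_i\int|\partial_i^2\Phi|\,\psi_i\lesssim\sum_i\int V_{e_i}\,(\psi_i*w).$$
Apply Lemma 3.1 to each term, after relabeling the coordinates. Lemma 2.2 then gives $K(C/N)\lesssim N^{1-3^{1-k}}$ for every power of two $N\ge 2$. This suffices, since $K$ is nonincreasing.

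*Lower bound.* Take an integer $\lambda>R$, and put $E_1=\lambda\mathbb Z$ and $\ell_1=\lambda$. Define $E_{j+1}\subset\mathbb Z^{j+1}$ from $E_j$ by Lemma 3.2, with
$$d'=1,\qquad S_1(z)=z_1+\dots+z_j,\qquad t(y)=\lfloor y/\ell_j^2\rfloor e_1,\qquad\ell_{j+1}=\ell_j^3.$$
Then $E_j$ is $(\ell_j,c_j)$-rigid with $c_j\gtrsim1/\lambda$. On each line parallel to $e_1$, it lies in one coset of $\lambda\mathbb Z$.

We check by induction that $E_j$ is $\ell_j$-sparse. This is clear for $j=1$. Write $\ell=\ell_j$ and consider an axis-parallel segment of length $\ell^3$ in $\mathbb Z^{j+1}$.

If an old coordinate varies along the segment, then $W$ confines it to $O(1)$ intervals of length $O(\ell)$. Each of these contains $O(1)$ points of $E_j+t(y)$.

If $y$ varies, then $W$ confines it to $O(1)$ residue classes modulo $\ell^2$. Within one class, $z-t(y)$ runs through at most $\ell+1$ consecutive points of a line parallel to $e_1$. Only $O(1)$ of them belong to $E_j$. This completes the induction.

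Apply Lemma 3.3 to $E_k$, with $N=\lambda^{3^{k-1}}$. It gives $K(\eta)\gtrsim N/\lambda=N^{1-3^{1-k}}$ for some $\eta\asymp1/N$. Consecutive values of $\lambda$ give comparable values of $N$, so the bound holds for all small $\eta$. □

## 4 Partial DC decompositions with vector blocks

For vector blocks, the directions in which an admissible field is large may rotate from point to point. We therefore follow these directions along a diffusion.

Let the blocks be arbitrary and let $A$ be admissible. Put $\alpha=A/\operatorname{tr}A$ and $r=r_A/\operatorname{tr}A$, so that $0\le r\lesssim1$. Let $Z$ be the diffusion on $\mathbb R^D$ with generator $\frac12\sum_{i,j}\alpha_{ij}\partial_i\partial_j$. It is a martingale. Modulo $N$, it has an invariant probability with density proportional to $\operatorname{tr}A$. For an orthogonal projection $P$, Doob's inequality gives
$$\mathbb P_z\Big(\sup_{s\le t}|P(Z_s-z)|\ge a\Big)\le a^{-2}\,\mathbb E_z\int_0^t\operatorname{tr}(P\alpha(Z_s))\,ds\le t/a^2. \tag{16}$$

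Set $b=2D(2D+5)$ and $M=\lfloor N^{b^{-D}}\rfloor$, and take $N$ so large that $M\ge8$. For $0\le j\le D$, define
$$t_j=M^{b^j}\le N,\qquad C_j(z)=\mathbb E_z\int_0^{t_j}\alpha(Z_s)\,ds.$$
Let $d_j(z)$ be the number of eigenvalues of $C_j(z)$ that are at least $1/M$. Since $\operatorname{tr}C_j=t_j\ge D/M$ for large $N$, we may assume that $1\le d_j\le D$.

**Lemma 4.1** *Let $1\le j\le D$, $t=t_{j-1}$, $T=t_j$ and $z_l=Z_{lt}$. For every starting point $z$,*
$$\mathbb E_z\sum_{0\le l<T/t}1_{\{d_{j-1}(z_l)\ge d_j(z)\}}\int_{lt}^{(l+1)t}r(Z_s)\,ds\lesssim\frac TM.$$

*Proof.* Let $Y$ be the sum of the eigenspaces of $C_j(z)$ with eigenvalues at least $1/M$. Let $d=\dim Y$, let $P$ be the orthogonal projection onto $Y$, and put $P^\perp=I-P$. Since $C_j(z)$ is block diagonal, $Y$ is a direct sum of subspaces of the blocks. By the Markov property,
$$\mathbb E_z\sum_l\operatorname{tr}(P^\perp C_{j-1}(z_l))=\operatorname{tr}(P^\perp C_j(z))\le D/M. \tag{17}$$
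If $0\preceq B\preceq\alpha$, then $\|B-PBP\|\lesssim(\operatorname{tr}P^\perp\alpha)^{1/2}$. Hence
$$r\lesssim\chi+(\operatorname{tr}P^\perp\alpha)^{1/2},\qquad\text{where }\chi=\|P(\mathcal H\Phi)P\|\lesssim1.$$
By (17) and the Cauchy–Schwarz inequality, the second term contributes $\lesssim(T/M)^{1/2}\le T/M$. It remains to treat $\chi$.

*Step 1. The set where $\chi$ is large.* Put $L=(TM)^{1/2}$, so that $t^2<L\le N$. For $a=1,2$, let $X_a$ be the compact set of $\zeta\in Y$ such that $|\zeta|\le aL$ and $\chi\ge1/M$ at some point within distance $at^2$ of $z+\zeta$.

By polarization, $\chi\lesssim\sum_e|\partial_e^2\Phi|$, where $e$ runs over $O(1)$ unit vectors, each lying both in $Y$ and in a block. By (4), every $\zeta\in X_2$ satisfies
$$\int_{|y|\le3t^2}\sum_eV_e(z+\zeta+y)\,dy\gtrsim1/M.$$
Integrate over $\zeta\in X_2$, and apply (4) on the lines parallel to each $e$. Since $M\le t$, the $d$-dimensional volume of $X_2$ satisfies
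$$|X_2|\lesssim t^{2D+1}L^{d-1}. \tag{18}$$

*Step 2. Reduction to critical indices.* Call $l$ *regular* if $|Z_s-z|\le L$ and $|P^\perp(Z_s-z)|\le1$ for all $s\le lt$, and if $\operatorname{tr}(P^\perp C_{j-1}(z_l))\le1/(4M)$. By (16) and (17), the expected proportion of irregular indices is $\lesssim1/M$.

Put $\zeta_l=P(z_l-z)$. If $l$ is regular and $\zeta_l\notin X_1$, then $\chi<1/M$ within distance $t^2-1$ of $z_l$. By (16), the conditional mean of $\chi(Z_s)$ over $[lt,(l+1)t]$ is then $\lesssim1/M$.

Call $l$ *critical* if it is regular, $\zeta_l\in X_1$, and $d_{j-1}(z_l)\ge d$. This is decided at time $lt$. It suffices to show that the expected proportion of critical indices is $\lesssim1/M$.

*Step 3. Counting the critical indices.* Apply (5) to a smooth positive majorant of $1_{X_2}$ on the ball of radius $4L$ in $Y$. By (18), we obtain a smooth convex $v$ with
$$\operatorname{tr}\nabla^2v\ge1\ \text{ on }X_2,\qquad\sup|v|\lesssim t^{2D+1}L^{2-1/D}.$$
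For $|\zeta|\le2L$, let $\bar v(\zeta)$ be the mean of $v$ over the ball of radius $2t^2$ about $\zeta$.

Let $l$ be critical. The ball of radius $t^2$ about $\zeta_l$ in $Y$ lies in $X_2$. If $\Gamma$ is the mean of $\nabla^2v$ over this ball, then $\operatorname{tr}\Gamma\ge1$, and $\nabla^2\bar v\succeq2^{-d}\Gamma$ throughout the ball.

The matrix $G=C_{j-1}(z_l)$ has at least $d$ eigenvalues $\ge1/M$, and
$$G\preceq2PGP+2P^\perp GP^\perp\preceq2PGP+\frac1{2M}I.$$
Thus $PGP\succeq P/(4M)$. Stop the process when it first reaches distance $t^2$ from $z_l$. By (16), this lowers the conditional expectation of $\int_{lt}^{(l+1)t}\alpha\,ds$ by at most $t^{-2}I\preceq I/(8M)$. Each critical index therefore contributes $\gtrsim1/M$, in conditional expectation, to
$$\int\big\langle\nabla^2\bar v(P(Z_s-z)),\,P\alpha(Z_s)P\big\rangle\,ds,$$
where the integral runs until time $T$ or until $|Z_s-z|=2L$, whichever comes first. The integrand is nonnegative. By Itô's formula, the expectation of the integral is at most $4\sup|v|$. Hence the expected proportion of critical indices is
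$$\lesssim\frac tT\,M\,t^{2D+1}L^{2-1/D}\le t^{2D+4}\,T^{-1/(2D)}=\frac1t\le\frac1M.\qquad\square$$

**Theorem 4.1** *For all sufficiently small $\eta>0$, the following hold.*

*(i) For arbitrary blocks, $K(\eta)\lesssim\eta^{-(1-c)}$ with $c=(2D(2D+5))^{-D}$.*

*(ii) For two blocks of dimensions $n$ and $m$, $K(\eta)\gtrsim\eta^{-(1-\frac1{3\nu})}$, where $\nu$ is the largest power of two not exceeding $\min\{n,m\}$.*

*Proof.* (i) Start $Z$ with its invariant law. For each $j$, cut $[0,t_D]$ into intervals of length $t_j$. Label each interval by the value of $d_j(Z_s)$ at its left endpoint.

Every time lies in $D+1$ nested intervals, whose labels belong to $\{1,\dots,D\}$. These labels cannot increase strictly with $j$. So, for some $j$, the label at level $j-1$ is at least the label at level $j$. The Markov property and Lemma 4.1 now give
$$\frac{\int r_A}{\int\operatorname{tr}A}=\frac1{t_D}\,\mathbb E\int_0^{t_D}r(Z_s)\,ds\lesssim\frac1M\lesssim N^{-c}.$$
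The conclusion follows from Lemma 2.2.

(ii) Functions may ignore some coordinates, so we can assume that $n=m=\nu$. Start with the set $E_2\subset\mathbb Z\times\mathbb Z$ from the proof of Theorem 3.1, constructed with $D=2\nu$. Its scale is $\lambda^3$. Apply Lemma 3.2 repeatedly, with
$$d'=d,\qquad S_s(z)=z_s,\qquad t=0,\qquad\ell'=\ell^2.$$
Each time, assign $y_s$ to the block that does not contain $z_s$.

This step turns an $\ell$-sparse set into an $\ell^2$-sparse set. Indeed, fix one block and let the other range over a cube of side $\ell^2$. For each free old coordinate $z_s$, the coordinate $y_s$ is fixed, so $W$ confines $z_s$ to $O(1)$ intervals of length $O(\ell)$. Sparseness then leaves $O(1)$ choices for the free old coordinates together. For each free new coordinate $y_s$, the coordinate $z_s$ is fixed, so $W$ leaves $O(1)$ choices for $y_s$.

Each step doubles both dimensions and squares the scale. We end with an $N$-sparse set that is $(N,c_0)$-rigid, where $N=\lambda^{3\nu}$ and $c_0\gtrsim1/\lambda$. No two of its points differ by $e_1$. Lemma 3.3 gives $K(\eta)\gtrsim N^{1-1/(3\nu)}$ for some $\eta\asymp1/N$, and we conclude as in Theorem 3.1. □

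**Remark 4.1** For $n=m=1$, part (ii) is sharp by Theorem 3.1. For larger blocks, the exact exponent remains open.

## 5 Applications

### 5.1 Generalized partial DC programs

Hypothesis (H) of [9] requires the components in (2) to depend continuously on the frozen variable. It does not reduce a generalized partial DC program to the form (1), even locally.

**Theorem 5.1** *For all $n,m\ge1$, there is a $C^1$ function $f$ on $\mathbb R^n\times\mathbb R^m$ with the following properties.*

*(i) It has decompositions (2) whose four components are finite, convex in the free variable, and jointly continuous in $(x,y)$.*

*(ii) On no nonempty open box is it a difference of two real-valued partially convex functions.*

*Proof.* It suffices to treat $n=m=1$ and then take $f(x_1,y_1)$. Let $X$ be the completion of the smooth 1-periodic functions on $\mathbb R^2$ in the norm
$$\|f\|_{C^1}+\sup_y\int_0^1|f_{xx}|\,dx+\sup_x\int_0^1|f_{yy}|\,dy.$$
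Every $f\in X$ is a $C^1$ function for which $y\mapsto f_{xx}(\cdot,y)$ is continuous into $L^1(0,1)$. Set
$$h_y(x)=\int_0^x(x-s)\,|f_{xx}(s,y)|\,ds,\qquad g_y=f(\cdot,y)+h_y,$$
and define $g_x,h_x$ symmetrically. Thus every $f\in X$ satisfies (i).

For a closed square $Q$ of side less than one and an integer $M\ge1$, let $X(Q,M)$ consist of those $f\in X$ which equal $g-h$ on $Q$, with $g,h$ partially convex and bounded by $M$ in absolute value. This set is convex and symmetric. It is closed, since the pairs $(g,h)$ form a compact set under pointwise convergence.

If $X(Q,M)$ had an interior point, it would contain a ball about zero. Take the functions from the lower bound in Theorem 3.1 with $k=2$, rescale them to $Q$, and extend them periodically. They are bounded in $X$, while the oscillation of any component $g$ tends to infinity with $\lambda$. So $X(Q,M)$ has empty interior.

By Baire's theorem, some $f\in X$ lies in no $X(Q,M)$ for which $Q$ has rational vertices. Finite partially convex functions on an open box are locally Lipschitz (see [8]), so this $f$ satisfies (ii). □

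### 5.2 Comparison with ordinary DC decompositions

Let $K_{\rm conv}(\eta)$ be defined as in Definition 2.1, but with $g$ and $h$ jointly convex.

**Proposition 5.1** *For any $k\ge2$ blocks, $K_{\rm conv}(\eta)\asymp1/\eta$ for all sufficiently small $\eta>0$.*

*Proof.* By (3), the function $\Phi+C|z|^2$ is convex, and it is $O(N)$-Lipschitz on $[0,N/2]^D$. This gives the upper bound.

For the lower bound, let $E=\{(2i,\dots,2i):i\in\mathbb Z\}$. Each section of $E$ has at most one point, so the construction in Lemma 3.3 gives a function $f\in\mathcal S$ and a number $\eta\asymp1/N$. Along the interior diagonal lattice points, $F$ alternates between $-1$ and $0$.

Suppose that $g,h$ are jointly convex and $|f-(g-h)|\le\eta$. The second differences of the rescaled function $U$ along the diagonal are then nonnegative, and every other one is at least $1$. Summing as in (14) gives $\max U-U(0)\gtrsim N^2$. Hence the Lipschitz constant of $g$ is $\gtrsim N$. □

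Together with Theorem 4.1, this shows that partially convex components save a power of $1/\eta$ over convex ones in the worst case, for every choice of at least two blocks. For $k$ scalar blocks, Theorem 3.1 shows that the saving has exact order $\eta^{-3^{1-k}}$.
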